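# The Mean-Field Limit of Deep Classifiers Trained with RMSProp Is Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-learning limits of wide neural networks are expected to be deterministic, because the choice of the random seed should average out over neurons. Golikov (2020a) argued that nets with three or more hidden layers have a trivial mean-field (MF) limit under gradient descent, and predicted a non-trivial one under RMSProp. We prove that this limit exists at every such depth for activations such as tanh, almost every dataset and all small width-independent learning rates. We also prove that it is not deterministic. The initial function vanishes in the limit, but RMSProp amplifies finitely many fluctuations of order $d^{-1/2}$, shared by all neurons, to order one. We identify their Gaussian law and the limit dynamics they drive. The logits and the learned features are random at infinite width. With five or more hidden layers, so are the predicted labels. The MF scaling is exactly the threshold for this effect. The resulting limit falls outside the known dichotomy between kernel limits and deterministic feature-learning limits.

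## 1 Introduction

Infinite-width limits are useful because they replace a random finite system by a simpler one. Two kinds are well understood. In a kernel limit (Jacot et al., 2018), features do not move, and any randomness comes from the initial function. In a feature-learning limit (Mei et al., 2018; Chizat & Bach, 2018; Yang & Hu, 2021), features move, the initial function is zero, and training is deterministic.

Golikov (2020a) proposed a limit that the later classifications do not reach. With zero-mean initialization and at least three hidden layers, the MF scaling starts at a stationary point of the limit dynamics. RMSProp ignores the size of gradients, so he predicted that it would leave this point and produce a non-trivial discrete-time limit. The prediction rested on a scaling argument and experiments.

We answer three questions about it:

1. Does this limit exist, and what is its dynamics?
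2. Is it a limit of one of the two known kinds?
3. How does the answer depend on the scale of the initialization?

Section 2 reviews earlier work. Section 3 constructs the limit model and states that finite nets converge to it and that it is random. Section 4 locates the MF scaling at the boundary between deterministic and random behavior, and treats Adam. All proofs are in the supplementary material (SM).

## 2 Related work

**Deep mean-field limits.** Araújo et al. (2019) and Nguyen & Pham (2020) construct deterministic limits for gradient descent. We borrow from the latter the idea of placing nets of all widths on common probability spaces. The closest work is Hajjar et al. (2021). They prove that the zero-mean MF limit is trivial, and repair it by amplifying the initial fluctuations with one large first step. Their limit is deterministic.

**Classification of limits.** Yang & Hu (2021) prove the dichotomy above for SGD, and Yang & Littwin (2023) extend it to adaptive optimizers. The extension assumes a smooth update rule and pre-activations of order one at initialization. Both assumptions fail here. Golikov (2020b) describes shallow limits that are random and have evolving kernels, but their randomness is inherited from non-vanishing initial logits. In the usual feature-learning limit, fluctuations between seeds are of order $d^{-1/2}$ (Bordelon & Pehlevan, 2023).

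**Adaptive optimizers.** Jiang et al. (2022) show that Adam builds an approximately rank-one sign pattern in two-layer linear nets with small initialization. Our first step has a similar form, and the randomness arises at the second step. Everett et al. (2024) show that Adam's damping constant must be scaled down with width or removed. Like Golikov (2020a), we use none.

## 3 Training a deep net with RMSProp from a small initialization

Consider hidden layers $0,\dots,H$ of width $d$, where $H\ge2$:
$$
z^0(x)=Wx,\quad X^h=\phi(z^h),\quad z^h=d^{-1}V^hX^{h-1},\quad f_d=\langle a,X^H\rangle . \tag{1}
$$
Here $\langle v,v'\rangle=d^{-1}\sum_iv_iv'_i$. The feature kernels are $K_d^h(x,x')=\langle X^h(x),X^h(x')\rangle$.

The activation $\phi$ is odd and extends to a bounded holomorphic function on a strip around $\mathbb R$. We assume $\phi'(0)=1$ and $\phi'(z)\ge C^{-1}e^{-C|z|}$. Both tanh and arctan qualify.

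The initial weights are independent. The rows of $W$ are $w_j\sim\mathcal N(0,I_{d_0})$, and $a_i\sim\mathcal N(0,1)$. The entries of $V^h$ are centered Gaussians with standard deviation $\sigma^*d^{q}$, where $q<1/2$. Thus
$$
d^{-1}V^{h,(0)}=\varepsilon G^h,\qquad G^h_{ij}\sim\mathcal N(0,1/d),\qquad \varepsilon=\sigma^*d^{q-1/2}.
$$
The **MF scaling** is $q=0$. The excluded endpoint $q=1/2$ is the maximal update parameterization.

We minimize the logistic loss on data $(x_p,y_p)\in\mathbb R^{d_0}\times\{\pm1\}$, $p\le n$. Put $u(w)=\sum_pc_p\phi(w^Tx_p)$. Here $c_p=c_*y_p$, and $c_*>0$ makes $\mathbb Eu(w)^2=1$ for a standard Gaussian $w$. We assume throughout that the data are *generic*:

- (G1) $x_p\ne\pm x_{p'}$ for $p\neq p'$, no $x_p$ has a zero coordinate, and $\sum_py_px_p\ne0$.
- (G2) $\mathbb E|u(w)|^{-\vartheta}<\infty$ for all $\vartheta\in(0,1)$.

For any labels, Lebesgue-almost all inputs are generic (SM A).

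Define backward signals by $b^H=a$, $\delta^h=\phi'(z^h)b^h$ and $b^{h-1}=d^{-1}(V^h)^T\delta^h$. Let $r_p=2c_p/(1+e^{y_pf_d(x_p)})$. Up to positive constants, the negative gradients are the *directions*
$$
D_a=\sum_pr_pX^H(x_p),\quad D_{V^h_{ij}}=\sum_pr_p\delta_i^h(x_p)X_j^{h-1}(x_p),\quad D_{w_j}=\sum_pr_p\delta^0_j(x_p)x_p. \tag{2}
$$
RMSProp updates every scalar weight by
$$
\theta^{(k+1)}=\theta^{(k)}+\eta D_\theta^{(k)}\Big(\sum_{j\le k}\beta^{k-j}(D_\theta^{(j)})^2\Big)^{-1/2}, \tag{3}
$$
with $0/0=0$. The constants $\eta>0$ and $\beta\in(0,1]$ do not depend on $d$.

### 3.1 Where the randomness comes from

Write $G^{h:l}=G^h\cdots G^{l+1}$, with $G^{h:h}=I$. At initialization the upper layers are almost linear. Their forward and backward signals, and the corresponding signs, are
$$
U^h=G^{h:0}\big(u(w_j)\big)_j,\quad B^h=(G^{H:h})^Ta,\quad t^h=\operatorname{sgn}U^h,\quad s^h=\operatorname{sgn}B^h .
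$$
The first update adds approximately $\eta s_i^ht_j^{h-1}$ to $V^h_{ij}$. A signal now enters layer $h$ along $s^h$ and is read out along $t^h$. These vectors are nearly orthogonal, so the output still vanishes.

Two small terms do get through. One passes through $\varepsilon G^h$ and differs from neuron to neuron. The other passes through the overlap $\langle t^h,s^h\rangle\asymp d^{-1/2}$, a single random number shared by all neurons. For $q=0$ the terms have the same order. The second update takes the sign of their sum, and averaging over neurons cannot remove the shared part.

To keep track of all such overlaps, put
$$
S^h_l=G^{h:l}s^l,\qquad T^l_h=(G^{h:l})^Tt^h,\qquad (M_d)_{hl}=\sqrt d\,\langle t^h,S^h_l\rangle=\sqrt d\,\langle T_h^l,s^l\rangle .
$$
The array $M_d$ is indexed by $1\le l\le h\le H-1$. By Lemma 2 below, it converges in law to a centered Gaussian array $M$. The covariance of $M$ is non-singular and depends only on $H$.

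### 3.2 The limit model

Fix a value of $M$. Each layer becomes a probability space, independent of the other layers, and averages over neurons in (1) and (2) become expectations. Below, $\mathbb E$ refers to these spaces and never averages over $M$.

Let $\varpi=\sqrt{2/\pi}$. Layer $0$ carries $w\sim\mathcal N(0,I)$ and $U^0=u(w)$. All other $U^h$ and all $B^h$ are standard normal, and $a=B^H$. Keep the notation $s^h,t^h$ for the signs, and set
$$
\begin{aligned}
S^h_h&=s^h,& S_l^h&=\varpi B^h+N^h_l&&(1\le l<h),\\
T^h_h&=t^h,& T^h_l&=\varpi U^h+\bar N^h_l&&(h<l\le H-1).
\end{aligned} \tag{4}
$$
The centered Gaussian vectors $N^h$ and $\bar N^h$ have covariances $\mathbb ES_l^{h-1}S_{l'}^{h-1}$ and $\mathbb ET_l^{h+1}T_{l'}^{h+1}$, which are non-singular by induction. Within a layer, $U^h$ (or $w$), $B^h$, $N^h$ and $\bar N^h$ are independent.

**First update.** Start from $w$, $a$ and $V^{h,(0)}=0$. With $e(w)=\operatorname{sgn}\nabla u(w)$, put
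$$
w^{(1)}=w+\eta s^0e(w),\qquad V^{h,(1)}=\eta s^ht^{h-1},\qquad a^{(1)}=a+\eta t^H .
$$

**Second update.** Let $\bar X(x)=\phi(w^{(1),T}x)$, $g(x)=\mathbb Et^0\bar X(x)$, $g_*(x)=\mathbb EU^0\bar X(x)$ and $g_p=g(x_p)$. Set
$$
(\rho,\nu)=(1,0)\ \text{ if }q>0,\qquad (1,1/\sigma^*)\ \text{ if }q=0,\qquad (0,1)\ \text{ if }q<0,
$$
with $0^0=1$. Define $\alpha_1=\sum_pc_p\phi(\eta g_p)$, $\chi=\sum_pc_p\phi'(\eta g_p)g_*(x_p)$ and $\gamma_{H-1}=\eta\varpi$. For $1\le h\le H-1$, put
$$
\begin{aligned}
\alpha_{h+1}&=\eta\Big(\rho^h\varpi\chi+\nu\sum_{l=1}^h\rho^{h-l}M_{hl}\alpha_l\Big),\\
\gamma_{h-1}&=\eta\Big(\rho^{H-h}\varpi+\nu\sum_{l=h}^{H-1}\rho^{l-h}M_{lh}\gamma_l\Big).
\end{aligned} \tag{5}
$$
Let $\tilde u(w)=\sum_pc_p\phi'(\eta g_p)\phi(w^Tx_p)$ and $\Gamma=\sum_{l=1}^{H-1}\rho^l\gamma_l$. The new signals are
$$
\begin{aligned}
\tilde U^0&=\tilde u(w^{(1)}),&\tilde U^h&=\sum_{l=1}^h\rho^{h-l}\alpha_lS^h_l\quad(h\ge1),\\
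\tilde B^H&=a^{(1)},&\tilde B^h&=\sum_{l=h}^{H-1}\rho^{l-h}\gamma_lT^h_l\quad(h<H),
\end{aligned}
$$
$$
\tilde D=\sum_pc_p\phi'(w^{(1),T}x_p)\big[\phi'(\eta g_p)\tilde B^0+\eta\varpi\Gamma\phi''(\eta g_p)g_*(x_p)t^0\big]x_p .
$$
With $\tilde t^h=\operatorname{sgn}\tilde U^h$, $\tilde s^h=\operatorname{sgn}\tilde B^h$ and $\tilde e=\operatorname{sgn}\tilde D$, put
$$
w^{(2)}=w^{(1)}+\eta\tilde e,\qquad V^{h,(2)}=\eta(s^ht^{h-1}+\tilde s^h\tilde t^{h-1}),\qquad a^{(2)}=a^{(1)}+\eta\tilde t^H. \tag{6}
$$

**Later updates.** For $k\ge2$ apply (3), with all directions $D^{(0)},\dots,D^{(k)}$ computed in the limit net.

Denote the resulting outputs and kernels by $f_\infty^{(k)}$ and $K_\infty^{h,(k)}$. They depend on the seed only through $M$. Call the model *regular* if every coordinate of $D^{(2)}$ is almost surely non-zero on the neuron spaces.

### 3.3 A random mean-field limit

There is an $\eta_0>0$, depending only on $\phi$, $H$ and the data, such that the following theorems hold for $0<\eta<\eta_0$, all $\sigma^*>0$ and all $\beta\in(0,1]$.

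**Theorem 1 (the limit exists).** *Let $q=0$. The limit model is regular for almost every $M$. For any finite set of steps and inputs, the outputs $f_d^{(k)}$ and kernels $K_d^{h,(k)}$ converge jointly in law to $f^{(k)}_\infty$ and $K_\infty^{h,(k)}$.*

**Theorem 2 (the limit is random).** *Let $q=0$. Then $f_\infty^{(0)}=f_\infty^{(1)}=0$, and:*

1. *The law of $\Psi=\sum_pc_pf_\infty^{(2)}(x_p)$ has no atoms.*
2. *For every fixed $k\ge2$ and all sufficiently small $\eta$, the feature alignment $\mathcal A^{(k)}=\sum_{p,p'}c_pc_{p'}K_\infty^{0,(k)}(x_p,x_{p'})$ is not almost surely constant.*
3. *Let $H\ge4$, and let $x$ satisfy $g_0(x):=\mathbb E[t^0\phi(w^Tx)]\neq0$. For all sufficiently small $\eta$, $f_\infty^{(2)}(x)$ takes each sign with positive probability.*

Part 1 shows that the limit is non-trivial and that no deterministic model approximates the wide net with vanishing error. Part 2 shows that features are learned, since $\mathcal A^{(0)}=1$, and that later steps retain the randomness. The condition in part 3 holds at some training point, because $\sum_pc_pg_0(x_p)=\mathbb E|u|>0$.

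The noise enters (5) through $\eta M/\sigma^*$. Its strength is therefore governed by the ratio of the learning rate to the initialization scale.

## 4 Other scalings and optimizers

**Theorem 3 (the MF scaling is the threshold).**

1. *If $q<0$, the conclusions of Theorem 1 hold. The limit depends only on the signs of $M_{11},\dots,M_{H-1,H-1}$, and $\Psi$ is not constant.*
2. *If $0<q<1/2$, the limit model is deterministic and $\Psi>0$. Outputs and kernels converge to it in probability for $k\le2$, and for all $k$ if it is regular.*

The average margin after two updates thus has a deterministic limit above the MF scaling, a continuous limit law at it, and a non-degenerate discrete limit law below it. We have not verified regularity for $q>0$, so the statement about $k\ge3$ in part 2 is conditional.

**Corollary 1.** *Consider bias-corrected Adam without damping, with $\beta_2\in(0,1)$. Multiply the second update of the limit model by $\lambda=\sqrt{1+\beta_2}/(1+\beta_1)$, and use Adam for later updates. Then Theorem 1 and part 1 of Theorem 2 hold for all but countably many $\beta_1\in[0,1)$.*

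## 5 Conclusions

The deep MF limit predicted for RMSProp exists, and it is a mean-field dynamics with common noise. It starts from the zero function, learns features, and depends on the seed through $H(H-1)/2$ Gaussian numbers. An optimizer that discards the scale of its gradients can therefore prevent a wide net from averaging out its initialization.

Our results concern a scalar output, a fixed number of steps and smooth odd activations. They do not cover the leaky ReLU studied by Golikov (2020a), which stays non-linear at small scales.

---

# Supplementary material

On $\mathbb R^d$, the norms $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms of the uniform probability measure. We write $(s\otimes t)v=s\langle t,v\rangle$, and use $\|G^h\|_{\rm op}=O_P(1)$ without comment. The notation $Y\prec y_d$, or $Y=O_\prec(y_d)$, means $Y=O_P(y_dd^\kappa)$ for every $\kappa>0$.

Put $\omega=\varepsilon$ if $q\ge0$, and $\omega=d^{-1/2}$ otherwise. Then $\omega$ decays as a power of $d$, $\varepsilon/\omega\to\rho$ and $d^{-1/2}/\omega\to\nu$.

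## A Generic data

**Lemma 1.** *Under (G1), every non-trivial linear combination of the functions $\phi(w^Tx_p)$, or of the functions $\phi'(w^Tx_p)$, is non-zero for almost every $w$. Almost all inputs are generic.*

*Proof.* By analyticity it suffices to exclude identically zero combinations. Choose $v$ such that the numbers $|v^Tx_p|$ are distinct and positive. Since $\phi$ is not a polynomial, a vanishing combination with coefficients $\lambda_p$ gives $\sum_p\lambda_p(v^Tx_p)^j=0$ for infinitely many $j$. The largest $|v^Tx_p|$ with $\lambda_p\ne0$ would dominate this sum, so all $\lambda_p$ vanish.

Condition (G1) holds almost everywhere. For (G2), fix $x_2,\dots,x_n$ and draw $x_1$ uniformly from a centered ball of radius $R$. Given $w$, the variable $\phi(w^Tx_1)$ has density at most $C_Re^{CR|w|}/|w|$. Hence the conditional mean of $|\sum_py_p\phi(w^Tx_p)|^{-\vartheta}$ is at most a constant times $(e^{CR|w|}/|w|)^\vartheta$. This has a finite Gaussian mean. Apply Fubini's theorem along sequences $R\to\infty$ and $\vartheta\uparrow1$. ∎

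## B The Gaussian overlaps

We use Theorem 2.10 of Yang (2020). It concerns vectors built from vectors with i.i.d. Gaussian coordinates by finitely many polynomially bounded coordinatewise maps and multiplications by $G^h$ or $(G^h)^T$. Empirical averages of polynomially bounded functions of these vectors converge almost surely to expectations, computed by the following rule.

The limit of $Gv$ is $\widehat{Gv}+\sum_yy\,\mathbb E[\partial v/\partial\widehat{G^Ty}]$, where the sum runs over earlier products $G^Ty$, and symmetrically for $G^T$. Hatted variables are centered and jointly Gaussian, with $\mathbb E\,\widehat{Gv}\,\widehat{Gv'}=\mathbb Evv'$. The families belonging to different matrices, or to a matrix and its transpose, are independent of each other and of the initial vectors. Derivatives of non-smooth maps are understood through Stein's identity.

**Lemma 2.**

1. *In each layer, the joint empirical law of the vectors of Section 3.1 (and of $w$ in layer $0$) converges to the law (4), with all polynomially bounded averages.*
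2. *The vectors $U^h,B^h,S^h_l,T^h_l$ have sup norm $\prec1$.*
3. *$M_d$ converges in law to a centered non-singular Gaussian array whose law depends only on $H$.*

*Proof.* Part 1 follows from the rule above. The mean derivative of $\operatorname{sgn}$ at a standard Gaussian is $\varpi$, and $\mathbb EU^hS^h_l=\mathbb EB^hT^h_l=0$ by induction.

For the other parts we use Gaussian conditioning, as in Bolthausen (2014) and Bayati & Montanari (2011). Put $Z=\sqrt d\langle U^H,a\rangle$, which equals $\sqrt d\langle U^h,B^h\rangle$ for every $h$. Revealing first the $U^h$ and then the $B^h$ gives independent standard Gaussian vectors $\xi^h,\bar\xi^h$, independent of $W$ and $a$, with
$$
U^h=\|U^{h-1}\|\xi^h,\qquad B^h=\|B^{h+1}\|P^\perp_{U^h}\bar\xi^h+\frac{Z\,U^h}{\sqrt d\,\|U^h\|^2}.
$$
Here $P_v^\perp$ projects onto the orthogonal complement of $v$. Given all these vectors,
$$
G^hv=U^h\frac{\langle U^{h-1},v\rangle}{\|U^{h-1}\|^2}+B^h\frac{\langle B^{h-1},v^\perp\rangle}{\|B^h\|^2}+P^\perp_{B^h}\check G^hv^\perp,\qquad v^\perp=P^\perp_{U^{h-1}}v, \tag{7}
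$$
where the $\check G^h$ are fresh independent copies of $G^h$. The vector $S^{h-1}_l$ is independent of $\check G^h$. Gaussian tails and induction therefore prove part 2 for $U$, $B$ and $S$. The transpose of (7) proves it for $T$.

For part 3, let $1\le h\le H-1$. Up to a positive factor tending to one, $B^h=\bar\xi^h+\tau_h\xi^h/\sqrt d$, where $\tau_h=Z-\sqrt d\langle\xi^h,\bar\xi^h\rangle+o_P(1)$. For $\psi\in\{\mathrm{id},\operatorname{sgn}\}$, the function
$$
\tau\mapsto\sqrt d\,\big\langle\psi(\xi^h),\ \operatorname{sgn}(\bar\xi^h+\tau\xi^h/\sqrt d)-\operatorname{sgn}\bar\xi^h\big\rangle
$$
is non-decreasing. At a fixed $\tau$, its mean tends to $\tau\varpi\,\mathbb E[\xi\psi(\xi)]$ and its variance is $O(d^{-1/2})$. Monotonicity makes the convergence in probability locally uniform, so we may substitute $\tau_h$. In particular,
$$
(M_d)_{hh}=\sqrt d\big(\langle\operatorname{sgn}\xi^h,\operatorname{sgn}\bar\xi^h\rangle-\varpi^2\langle\xi^h,\bar\xi^h\rangle\big)+\varpi^2Z+o_P(1).
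$$
Put $M'_{hl}=\sqrt d\langle U^h,S^h_l\rangle$. The variables $M'_{hh}$, $\sqrt d\langle t^h,B^h\rangle$ and $Z$ have similar expansions in normalized i.i.d. sums. The central limit theorem gives a joint Gaussian limit for all of them. The diagonal of $M$ has covariance $(1-\varpi^4)I+\varpi^4\mathbf 1\mathbf 1^T$, which is non-singular.

For $l<h$, apply (7) to $v=S_l^{h-1}$:
$$
\begin{aligned}
(M_d)_{hl}&=\varpi M'_{h-1,l}+\varpi\sqrt d\langle t^h,B^h\rangle+\sqrt d\langle P^\perp_{B^h}t^h,\check G^hv^\perp\rangle+o_P(1),\\
M'_{hl}&=M'_{h-1,l}+\varpi Z+\sqrt d\langle P^\perp_{B^h}U^h,\check G^hv^\perp\rangle+o_P(1).
\end{aligned}
$$
Given everything revealed before $\check G^h$, the terms containing $\check G^h$ are jointly Gaussian, and their covariances converge to constants. Induction on $h$ gives a joint Gaussian limit. The off-diagonal part of row $h$ receives an independent summand with non-singular covariance $\mathbb ES_l^{h-1}S_{l'}^{h-1}$. Hence $M$ is non-singular. ∎

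## C The first update

The second update depends on small remainders of the first, so we need a quantitative description of the first.

**Lemma 3.** *One has $d^{-1}V^{h,(1)}=\varepsilon G^h+\eta s^h\otimes\hat t^{h-1}+E^h$, where $\hat t^0=t^0$ and:*

1. *The sign vector $\hat t^h$ differs from $t^h$ in a fraction $\prec\omega^2$ of coordinates.*
2. *The entries of $E^h$ are at most $2\eta/d$ in absolute value. The fraction of non-zero entries is $\prec\omega^4$ for $2\le h<H$, and $\prec\omega^3$ for $h=H$.*
3. *For $E^1$ this fraction is $\prec\omega^4$ after deleting a set $J$ of columns with $|J|/d\prec\omega^2$.*

*Moreover, $a^{(1)}=a+\eta t^H$ and $w^{(1)}=w+\eta s^0e(w)$ outside a fraction $o_P(1)$ of neurons. The directions at step $0$ have mean absolute size $O_P(\varepsilon^{H-1})$ for $V^h$, and $O_P(\varepsilon^H)$ for $a$ and $w$.*

*Proof.* In the forward pass, each $G^h$ is independent of its input $v$, so $\|G^hv\|_\infty\prec\|v\|$. Also $\phi(z)=z+O(|z|^3)$. By induction, for $h\ge1$ both $\varepsilon^{-h}z^h(x_p)$ and $\varepsilon^{-h}X^h(x_p)$ equal $G^{h:0}\phi(Wx_p)+O_\prec(\varepsilon^2)$ in sup norm. Their Gram matrices converge to that of the functions $\phi(w^Tx_p)$, which is non-singular by Lemma 1. Independence of $a$ gives $|r_p-c_p|\prec\varepsilon^Hd^{-1/2}\prec\omega^{H+1}$.

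Put $\hat U^h=\varepsilon^{-h}\sum_pc_pX^h(x_p)$ and $\hat t^h=\operatorname{sgn}\hat U^h$. Since $\|\hat U^h-U^h\|_\infty\prec\varepsilon^2$, part 1 follows.

In the backward pass we claim that, in sup norm,
$$
\varepsilon^{h-H}b^h(x_p)=B^h+O_\prec(\varepsilon^{2h+2}),\qquad \varepsilon^{h-H}\delta^h(x_p)=B^h+O_\prec(\varepsilon^{2h})\quad(h\ge1),
$$
and that the first estimate also holds for $h=0$. It is exact for $h=H$, and it implies the second because $\phi'(z)=1+O(z^2)$.

To descend one layer, let $y=\varepsilon^{h-H}\delta^h(x_p)-B^h$, and let $P$ project onto the span of the vectors $X^{h-1}(x_{p'})$. The vector $y$ depends on $G^h$ only through $G^hP$. Thus $(I-P)(G^h)^Ty$ is conditionally Gaussian and has sup norm $\prec\|y\|$. The same bound holds for $P(G^h)^Ty$, because the normalized spanning vectors have sup norm $\prec1$ and a well-conditioned Gram matrix. This proves the claim.

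Uniformly in $i$ and $j$, we obtain
$$
\begin{aligned}
\varepsilon^{1-H}D_{V^h_{ij}}&=B_i^h\hat U_j^{h-1}+O_\prec(\omega^4+\omega^{H+1})\qquad(h\ge2),\\
\varepsilon^{1-H}D_{V^1_{ij}}&=B_i^1\big(U^0_j+O_\prec(\omega^2)\big)+O_\prec(\omega^4).
\end{aligned} \tag{8}
$$

For $\vartheta<1$, the empirical means of $|B^h|^{-\vartheta}$ and $|\hat U^h|^{-\vartheta}$ are $O_P(1)$. For $B^h$ this follows from conditional Gaussianity, and for $\hat U^0$ from (G2). For $h\ge1$, the vector $(\varepsilon^{-h}z_j^h(x_p))_p$ is Gaussian given the earlier layers, with a well-conditioned covariance. On $\{|z_j^h(x_1)|\le1\}$, the derivative of $\hat U_j^h$ in the first coordinate is bounded away from zero. So $\hat U^h_j$ has a bounded density on this event, and the event holds for all $j$ with probability tending to one.

Consequently, the fraction of pairs with $|B_i^h\hat U_j^{h-1}|\le\tau$ is $O_P(\tau^\vartheta)$ for every $\vartheta<1$. Together with (8), this proves part 2. For part 3, let $J$ consist of the columns where $|U_j^0|$ is at most twice the largest of the $O_\prec(\omega^2)$ errors in (8).

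Finally, $\varepsilon^{-H}D_a=U^H+o_P(1)$ and $\varepsilon^{-H}D_{w_j}=B_j^0\nabla u(w_j)+o_P(1)$. The coordinates of $\nabla u$ are almost everywhere non-zero by Lemma 1, which gives the remaining claims. ∎

## D The second update

**Lemma 4.** *Evaluate $\tilde U^h,\tilde B^h,\tilde D$ on the finite vectors of Section 3.1, with $M_d$ in place of $M$. At step $1$,*
$$
\omega^{1-H}D_a\approx\tilde U^H,\qquad \omega^{1-H}D_w\approx\tilde D,\qquad \omega^{-j_h}D_{V_{ij}^h}\approx\tilde B^h_i\tilde U_j^{h-1}.
$$
*Here $j_1=j_H=H-2$, and $j_h=H-3$ otherwise. The symbol $\approx$ means that the difference is $o_P(1)$ outside a fraction $o_P(1)$ of entries.*

*Proof.* Call $v$ *tame at scale $\varsigma$* if $v=v'+v''$ with $\|v'\|_\infty\prec\varsigma$ and $\|v''\|\prec\varsigma\omega$. Call $\Delta$ *negligible at scale $\varsigma$* if $\|\Delta\|\prec\varsigma\omega$ and $\|\Delta\|_1\prec\varsigma\omega^{3/2}$. By Lemma 2, the inner product of a negligible vector with any $S^h_l$ or $T^h_l$ is $o_P(\varsigma\omega)$. We use three facts.

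(i) Suppose $E$ has entries $O(1/d)$, of which a fraction $\pi$ are non-zero. Then $\|E\|_{\rm op}\le C\sqrt\pi$ and $\|Ev\|_1\le C\pi\|v\|_\infty$. Hence, for $2\le h<H$, both $E^h$ and its transpose map vectors tame at scale $\varsigma$ to vectors negligible at scale $\varsigma\omega$. Also $\|E^H\|_{\rm op}\prec\omega^{3/2}$.

(ii) If $z$ is tame at scale $\varsigma\le\omega$, then $\phi(z)-z$ is negligible at scale $\varsigma$. Indeed,
$$
|\phi(z)-z|\le C|z'|^3+C|z''|\min(1,|z'|+|z''|).
$$

(iii) For such a $z$, the vector $\phi'(z)-1$ is bounded and has norm $\prec\omega^2$. Its product with a tame vector is therefore negligible at the scale of that vector.

*Layer 1.* Fix an input $x$. By Lemma 3, $\|X^0-\bar X\|=o_P(1)$, so $g_d:=\langle t^0,X^0\rangle\to g$. Since $X^0$ is bounded, treating $J$ and its complement separately gives $\|E^1X^0\|\prec\omega^2$. Thus $z^1=\eta g_ds^1+\varepsilon G^1\bar X+o_P(\omega)$ in norm.

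The empirical fourth moment of $G^1\bar X$ is bounded by the theorem quoted in SM B. Taylor's formula and the oddness of $\phi$ give, in norm,
$$
\begin{aligned}
X^1&=\phi(\eta g_d)s^1+\varepsilon\phi'(\eta g_d)G^1\bar X+o_P(\omega),\\
s^1\phi'(z^1)&=\phi'(\eta g_d)s^1+\varepsilon\phi''(\eta g_d)G^1\bar X+o_P(\omega).
\end{aligned} \tag{9}
$$

*Forward pass.* Put $\hat\alpha_1=\phi(\eta g_d)$ and $\hat\alpha_{h+1}=\eta\omega^{-h}\langle\hat t^h,X^h\rangle$. For $h\ge2$,
$$
X^h=\omega^{h-1}\hat\alpha_hs^h+\varepsilon G^hX^{h-1}+\Delta^h,\qquad \Delta^h=E^hX^{h-1}+\phi(z^h)-z^h .
$$
Iterating from (9) gives
$$
X^h=\sum_{l=1}^h\varepsilon^{h-l}\omega^{l-1}\hat\alpha_lS^h_l+\varepsilon^h\phi'(\eta g_d)G^{h:0}\bar X+\sum_{l=2}^h\varepsilon^{h-l}G^{h:l}\Delta^l+o_P(\omega^h). \tag{10}
$$

We show by induction on $h<H$ that $\hat\alpha_{h+1}=O_P(1)$ and that, at scale $\omega^{h-1}$, $X^h$ is tame and $\Delta^h$ is negligible. Tameness of $X^1$ follows from (9). For $h\ge2$, fact (i) makes $E^hX^{h-1}$ negligible. Formula (10) without the term $\phi(z^h)-z^h$ then shows that $z^h$ is tame, and (ii) handles that term.

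Now pair (10) with $t^h$. We have $\langle t^h,G^{h:0}\bar X\rangle=\langle T^0_h,\bar X\rangle\to\varpi g_*$. The terms with $\Delta^l$ contribute $o_P(\omega^h)$. Tameness and Lemma 3 give $|\langle\hat t^h-t^h,X^h\rangle|\prec\omega^{h+1}$. Hence
$$
\hat\alpha_{h+1}=\eta\Big(\rho^h\varpi\phi'(\eta g)g_*+\nu\sum_{l\le h}\rho^{h-l}(M_d)_{hl}\hat\alpha_l\Big)+o_P(1),
$$
which closes the induction. For $h=H$, the bound on $\|E^H\|_{\rm op}$ and the inequality in (ii) give $\|\Delta^H\|=o_P(\omega^{H-1})$.

Summing over the training inputs with weights $c_p$ recovers the first recursion in (5), and yields
$$
\omega^{1-h}\sum_pc_pX^h(x_p)=\tilde U^h+o_P(1),\qquad1\le h\le H. \tag{11}
$$
Since $\|z^H\|\to0$, we also have $r_p\to c_p$ and $\delta^H=\tilde B^H+o_P(1)$.

*Backward pass.* Put $v^h=\delta^h$ for $h\ge2$, $v^1=b^1$, and $\hat\gamma_h=\eta\omega^{h+1-H}\langle s^{h+1},v^{h+1}\rangle$. Then $\hat\gamma_{H-1}\to\eta\varpi$. For $1\le h<H$,
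$$
v^h=\omega^{H-1-h}\hat\gamma_ht^h+\varepsilon(G^{h+1})^Tv^{h+1}+\bar\Delta^h,
$$
where
$$
\bar\Delta^h=\omega^{H-1-h}\hat\gamma_h(\hat t^h-t^h)+(E^{h+1})^Tv^{h+1}+\mathbf 1_{h\ge2}\,(\phi'(z^h)-1)b^h .
$$
Iteration gives
$$
v^h=\sum_{l=h}^{H-1}\varepsilon^{l-h}\big(\omega^{H-1-l}\hat\gamma_lT^h_l+(G^{l:h})^T\bar\Delta^l\big)+\varepsilon^{H-h}(G^{H:h})^T\delta^H. \tag{12}
$$

We argue by downward induction, at scale $\omega^{H-1-h}$. The first term of $\bar\Delta^h$ is negligible by Lemma 3, and the second by (i). Formula (12) without the third term shows that $b^h$ is tame. By (iii) the third term is negligible, so $v^h$ is tame.

Pair (12) with $s^h$ and use $\langle S^H_h,\delta^H\rangle\to\varpi$. This gives the second recursion in (5) for $\hat\gamma_{h-1}$, up to $o_P(1)$, and closes the induction. Therefore
$$
\omega^{h+1-H}v^h=\tilde B^h+o_P(1),\qquad1\le h<H. \tag{13}
$$

*Layer 0.* By (9) and tameness, $\delta^1=\phi'(\eta g)b^1+o_P(\omega^{H-2})$. The second line of (9), together with $\langle\bar X,T_l^0\rangle\to\varpi g_*$, gives
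$$
\eta\omega^{1-H}\langle s^1,\delta^1\rangle=\phi'(\eta g)\gamma_0+\eta\varpi\Gamma\phi''(\eta g)g_*+o_P(1).
$$
Outside $J$, we have $b^0=\varepsilon(G^1)^T\delta^1+\eta t^0\langle s^1,\delta^1\rangle$ up to an error of norm $\prec\omega^H$. Thus $\omega^{1-H}b^0(x_p)$ is asymptotic to the bracket in the definition of $\tilde D$. Substituting this, (11) and (13) into (2) proves the lemma. ∎

For small $\eta$ we have $\alpha_1=\eta(\mathbb E|u|+O(\eta))>0$. The limits in Lemma 4 are then almost surely non-zero, for the following reasons.

- The variables $\tilde U^1$, $\tilde B^{H-1}$ and $\tilde B^H$ are non-zero by inspection.
- If $\rho=1$, the variables $\tilde U^h$ for $h\ge2$ and $\tilde B^h$ for $h\le H-2$ contain an independent non-degenerate Gaussian summand.
- If $\rho=0$, these variables equal $\alpha_hs^h$ and $\gamma_ht^h$. Here $\alpha_{h+1}=\eta M_{hh}\alpha_h$ and $\gamma_{h-1}=\eta M_{hh}\gamma_h$ are non-zero for almost every $M$.
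- Since $w^{(1)}$ has a density, Lemma 1 applies to $\tilde U^0$ and to the coordinates of $\nabla\tilde u(w^{(1)})$. The latter are the coefficients of $\tilde B^0$ in $\tilde D$. So the coordinates of $\tilde D$ are non-zero, by the Gaussian summand if $\rho=1$ and because $\Gamma=0$ if $\rho=0$.

By Lemma 3, the directions at step $0$ are smaller than those at step $1$ by a factor $O_P(\omega)$. The second update is therefore asymptotically the sign update (6).

## E Convergence at all later steps

**Lemma 5.** *Consider a sequence of nets on fixed probability spaces, trained by (3) from step $2$ on. Suppose each hidden layer acts by the integral operator of its trained weights, plus an untrained operator whose norm tends to zero. At steps $0,1,2$, suppose that:*

- *the trained hidden weights are uniformly bounded and converge in probability;*
- *the input weights converge in probability;*
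- *the output weights converge in $L^2$.*

*Then outputs and feature kernels converge at these steps. If the limit is regular, they converge at every step.*

*Proof.* Suppose the weights converge in this sense up to step $k$. The hidden operators then converge in operator norm. Since $\phi$ and $\phi'$ are bounded and Lipschitz, the forward and backward signals converge in $L^2$. So outputs and kernels converge, and the directions (2) converge in $L^1$.

For $k\ge2$, the update (3) is a bounded function of the past directions, continuous wherever $D^{(2)}\ne0$. By regularity the updates converge in probability, and hence in $L^2$. This is the hypothesis at step $k+1$. ∎

We apply the lemma to finite nets. The array $M_d$, together with the error terms in Lemmas 2–4, converges in law to $(M,0)$. By Skorokhod's theorem we may realize the nets so that this convergence is almost sure. Fix such a realization.

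The empirical laws in Lemma 2 converge. A second use of Skorokhod's theorem gives, in each layer, a uniformly distributed neuron index on a fixed probability space whose variables converge almost surely to those of (4). This identifies $\mathbb R^d$ isometrically with a subspace of $L^2$.

The operators $\varepsilon G^h$ tend to zero in norm. The output weights converge in $L^2$ because their second moments converge. SM C and SM D give the remaining hypotheses of Lemma 5.

This proves convergence in law for $k\le2$, and for all $k$ whenever the limit model is almost surely regular. In the limit $f_\infty^{(0)}=0$. Also $\mathbb Et^1s^1=0$ gives $z^2=0$ at step $1$, so $f_\infty^{(1)}=0$.

## F Regularity of the limit model

At step $2$, the signal $z^h$ depends only on $(s^h,\tilde s^h)$ for $h\ge1$. Likewise, $b^h$ depends only on $(t^h,\tilde t^h)$ for $h<H$. For all values of these signs, consider the finitely many *test numbers*
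$$
b^0(x_1),\quad b^1(x_1),\quad\sum_pr_pX^H(x_p),\quad\sum_pr_p\phi'(z^h(x_p))b^h(x_p)X^{h-1}(x_p)\quad(2\le h\le H),
$$
where $b^H$ is replaced by $1$. If none of them vanishes, the model is regular. Indeed, $a^{(2)}\neq0$ almost surely, and $w^{(2)}$ has a density, so Lemma 1 applies to the directions of $V^1$ and $w$.

### F.1 Extreme models

Choose signs $m_1,\dots,m_H$ and $\bar m_0,\dots,\bar m_{H-1}$. The corresponding *extreme model* uses (6) with
$$
\tilde t^h=m_hs^h\ \ (h\ge1),\qquad\tilde s^h=\bar m_ht^h\ \ (1\le h<H),\qquad\tilde e=\bar m_0t^0\operatorname{sgn}\nabla\tilde u(w^{(1)}).
$$
The signs $\tilde t^0$ and $\tilde s^H$ are unchanged.

**Lemma 6.** *For small $\eta$, all test numbers of every extreme model are non-zero.*

*Proof.* By (6), the weight $V^{h,(2)}$ equals $2\eta s^ht^{h-1}$ if $s^h\tilde s^h=t^{h-1}\tilde t^{h-1}$, and equals zero otherwise. In a middle layer $1\le h<H$, we have $s\tilde s=\bar m_hst$ and $t\tilde t=m_hst$. The net therefore splits into two disjoint chains, which we index by $\tau=t^0\tilde t^0$. Each chain occupies half of each middle layer, and $st$ is constant on that half. In layer $H$, one chain occupies $\{s=\tilde s\}$ and the other occupies $\{s\ne\tilde s\}$.

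On chain $\tau$ we have $z^h=s^hY^h_\tau$, where
$$
Y^1_\tau(x)=2\eta\,\mathbb E[t^0\phi(w^{(2),T}x);\tau],\qquad Y_\tau^{h+1}=\eta\,s^ht^h\phi(Y^h_\tau).
$$
Put $Q_\tau=\mathbb E[s^Ha^{(2)};\tau]$. Then
$$
f_\infty^{(2)}=\sum_\tau Q_\tau\phi(Y_\tau^H). \tag{14}
$$
Since $Y_\tau^h=O(\eta)$, it follows that
$$
r_p=c_p(1+O(\eta^2)),\quad X^h(x_p)=\pm\eta^{h-1}Y_\tau^1(x_p)(1+O(\eta^2)),\quad b^h(x_p)=\pm2\eta^{H-h}Q_\tau(1+O(\eta^2)).
$$
The second formula holds for $h\ge1$ and the third for $h<H$, with signs independent of $p$.

Let $I_\tau=\mathbb E[t^0u(w^{(2)});\tau]$, and let $P_\tau$ be the mass of chain $\tau$ in layer $0$. It suffices to show that $Q_\tau\ne0$ and that $|I_\tau|/(\eta^2P_\tau)\to\infty$ as $\eta\to0$.

In layer $H$ we have $sa^{(2)}=|a|+\eta st+\eta m_H$. The set $\{s\ne\tilde s\}$ equals $\{st=-1,\ |a|<\eta\}$, and on it $sa^{(2)}$ has sign $m_H$. So the corresponding $Q$ is non-zero, has sign $m_H$, and is $O(\eta^2)$. The other $Q$ equals $\varpi+\eta m_H+O(\eta^2)$.

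In layer $0$ we have $P_-\to0$ and $I_+\to\mathbb E|u|>0$. It remains to bound $I_-$. Let $L(w)=\nabla u(w)^Te(w)\ge0$. The function $\tilde u-u$ and its gradient are uniformly $O(\eta^2)$. Hence, uniformly in $w$,
$$
u(w^{(1)})=u(w)+\eta sL+O(\eta^2),\qquad u(w^{(2)})=u(w^{(1)})+\eta\bar m_0tL+O(\eta^2). \tag{15}
$$
On $\{t\ne\tilde t\}$ we have $tu(w^{(1)})\le C\eta^2$. On this set, (15) gives
$$
\bar m_0\,t\,u(w^{(2)})\ge\begin{cases}\eta L-C\eta^2,&\bar m_0=-1,\\ |u(w)|-C\eta^2,&\bar m_0=1.\end{cases}
$$

We have $u(0)=0$, and $\nabla u(0)\ne0$ by (G1). Choose $l>0$ and a ball around the origin on which $L\ge3l$. Consider the event that $w$ lies in this ball, $\eta l\le|u(w)|\le2\eta l$, and $s=-t$. It has probability at least $\eta/C$. By (15) it is contained in $\{t\ne\tilde t\}$, and on it both lower bounds are at least $\eta l-C\eta^2$. Thus
$$
\bar m_0I_-\ge l\eta^2/C-C\eta^2P_- .
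$$
Since $P_-\to0$, the lemma follows. We also see that $I_-$ has sign $\bar m_0$. ∎

### F.2 Proof of Theorem 1

Let $q=0$. Write $M=(M^\circ,\zeta)$ with $\zeta=M_{H-1,1}$. For $H=2$ the array $M^\circ$ is empty.

In a middle layer, the pairs $(s,\tilde t)$ and $(t,\tilde s)$ are independent and symmetric. Their law is determined by $m_h=\mathbb Es^h\tilde t^h$ and $\bar m_h=\mathbb Et^h\tilde s^h$, which extends the notation of SM F.1. The test numbers and $\Psi$ are analytic functions of these correlations and of the *boundary numbers*
$$
\mathbb Et^0\phi(w^{(2),T}x_p),\qquad\mathbb E\tilde t^0\phi(w^{(2),T}x_p),\qquad\mathbb E[a^{(2)};\,s^H=\pm1,\ \tilde s^H=\pm1].
$$

By (5), $\zeta$ affects only $\alpha_H$ and $\gamma_0$, and both are affine in $\zeta$ with positive slope. The middle correlations therefore depend only on $M^\circ$. We have $m_1=\bar m_{H-1}=1$. Each of the others has the form $\mathbb E[2\Phi(A+A'|B|)-1]$, where $B$ is standard normal, $\Phi$ is its distribution function, and $A,A'$ are analytic in $M^\circ$. This expression is analytic, because $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$.

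For fixed $M^\circ$, changing $\zeta$ shifts the Gaussian summands of $\tilde U^H$ and $\tilde B^0$ by multiples of $s^H$ and $t^0$. The Gaussian mean of a bounded function is analytic in the shift, so the boundary numbers are analytic in $\zeta$. As $\zeta\to\pm\infty$, they tend to their values in an extreme model with $m_H=\bar m_0=\pm1$. These values do not depend on $M^\circ$.

Thus each test number $R(M^\circ,\zeta)$ is analytic in $\zeta$, and its limits $R_\pm(M^\circ)$ at $\pm\infty$ are analytic in $M^\circ$. The same is true of $\Psi$.

Now prescribe signs $m_2,\dots,m_{H-1}$ and $\bar m_1,\dots,\bar m_{H-2}$. Take
$$
M_{h1}=m_{h+1}\Lambda^h\quad(h\le H-2),\qquad M_{H-1,l}=\bar m_{l-1}\Lambda^{H-l}\quad(l\ge2),
$$
and set the other entries of $M^\circ$ to zero. As $\Lambda\to\infty$, the terms $\alpha_hs^h$ and $\gamma_ht^h$ dominate $\tilde U^h$ and $\tilde B^h$ in every middle layer. We obtain:

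(∗) *Every extreme model with $m_1=\bar m_{H-1}=1$ and $m_H=\bar m_0$ is a limit of models with finite $M$, in the sense of Lemma 5.*

By Lemma 6, $R_+$ is not identically zero, so it is non-zero for almost every $M^\circ$. For such $M^\circ$, the function $R(M^\circ,\cdot)$ has only isolated zeros. Since $M$ has a density, the model is almost surely regular. With SM E, this proves Theorem 1. ∎

## G Randomness of the limit model

Let $\mathcal C_\pm$ be the extreme model with $m_H=\bar m_0=\pm1$ and all other signs positive. For $q=0$, the weights (6) depend continuously on $M$ in probability, because the signals defining them are almost surely non-zero.

### G.1 Proof of Theorem 2

*Part 1.* In $\mathcal C_\pm$, chain $+$ has $st=1$ in all middle layers and ends in $\{s^H=\tilde s^H\}$. By (15), $I_-=O(\eta P_-)=o(\eta)$ and $I_+=\mathbb E|u|\pm\eta\mathbb EL+o(\eta)$. Formula (14) gives
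$$
\Psi(\mathcal C_\pm)=2\eta^H\big(\varpi\mathbb E|u|\pm\eta(\mathbb E|u|+\varpi\mathbb EL)+o(\eta)\big). \tag{16}
$$
These two values differ, so the analytic function $\Psi_+(M^\circ)-\Psi_-(M^\circ)$ is non-zero almost everywhere. For almost every $M^\circ$, $\Psi$ is therefore a non-constant analytic function of $\zeta$. As $\zeta$ has a conditional density, $\Psi$ has no atoms.

*Part 2.* Note that $\mathcal A^{(k)}=\mathbb Eu(w^{(k)})^2$. Suppose it is almost surely constant. A set of full measure is dense, so (∗), continuity in $M$, and Lemmas 5 and 6 give $\mathcal A^{(k)}(\mathcal C_+)=\mathcal A^{(k)}(\mathcal C_-)$. We show that this fails for small $\eta$.

Up to a fixed step, all weight increments and all pre-activations in layers $h\ge1$ are uniformly $O(\eta)$. Divide the hidden directions by $\eta^{H-1}$ and the other directions by $\eta^H$. Up to an error $o(1)$ in $L^1$, we may then compute them with $r_p=c_p$, with the initial $w$ and $a$, and with the identity in place of $\phi$ in layers $h\ge1$.

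Since $\phi$ is odd, reversing all weights into and out of a neuron commutes with training. Use this to make $u(w)>0$, $a>0$, and $\sum_pc_pX^h(x_p)>0$ in the middle layers at step $2$. The parts of chain $-$ in layers $0$ and $H$ have vanishing mass.

What remains as $\eta\to0$ is a linear net with one input node, one output node, and two nodes of mass $1/2$ in each middle layer. The factors $u(w)$ and $a$ in the directions of $V^1$ and $V^H$ cancel in (3). In both $\mathcal C_+$ and $\mathcal C_-$, the first, intermediate and last matrices $V/\eta$ at step $2$ are
$$
(2,0)^T,\qquad\operatorname{diag}(2,2),\qquad(2,0).
$$
The signals on chain $-$ vanish at this order, but Lemma 6 determines their signs. The forward signs are positive by our normalization. The backward signs equal $\iota=(-1)^{H-1}\bar m_0m_H=(-1)^{H-1}$ in both models.

We check that every hidden weight has a non-zero limiting direction by step $3$.

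- If $H=2$, this already holds at step $1$, and the magnitudes are the same in both models.
- If $H=3$, it holds for $V^2$ at step $1$, while $V^1$ and $V^3$ receive sign updates at step $2$. The matrices at step $3$ are $(3,1)^T$, $\operatorname{diag}(2+4/\sqrt{16+\beta},\,2)$ and $(3,1)$. All signals are then positive.
- If $H\ge4$, all directions vanish at steps $0$ and $1$, so all weights receive sign updates at step $2$. The matrices at step $3$ are
$$
\begin{pmatrix}3\\ \iota\end{pmatrix},\qquad\begin{pmatrix}3&1\\ \iota&2+\iota\end{pmatrix},\qquad(3,\ 1).
$$
For $\iota=1$ all signals are positive. For $\iota=-1$, forward signals have the form $(x,-y)$ and backward signals the form $(x,y)$ with $x>y>0$. This is because $(x,y)\mapsto(3x-y,\,x+y)$ preserves these inequalities.

From then on, (3) is continuous at the limiting directions. The rescaled hidden weights therefore converge at every step, to the same limits in $\mathcal C_+$ and $\mathcal C_-$.

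Return to the original signs. The direction of $w$ vanishes at steps $0$ and $1$. At a later step its rescaled limit is a scalar multiple of $t^0\nabla u(w)$. The scalar is the same in both models and is non-zero at step $2$. Hence
$$
\eta^{-1}(w^{(k)}-w)\to\big(s^0+(C_k\pm1)t^0\big)e(w)
$$
boundedly in probability, with a common constant $C_k$. It follows that
$$
\mathcal A^{(k)}(\mathcal C_+)-\mathcal A^{(k)}(\mathcal C_-)=4\eta\,\mathbb E[|u|L]+o(\eta)>0,
$$
which is the required contradiction.

*Part 3.* In $\mathcal C_+$, formula (14) gives $f_\infty^{(2)}(x)=2\eta^H(\varpi g_0(x)+o(1))$. Change $\bar m_1$ and $\bar m_2$ to $-1$, which (∗) allows when $H\ge4$. Chain $+$ now has $st=-1$ in layer $1$ and $st=1$ in the other middle layers. It still ends in $\{s^H=\tilde s^H\}$. The leading term of $f^{(2)}_\infty(x)$ therefore changes sign. By (∗) and continuity, each sign occurs on a non-empty open set of arrays $M$, and such a set has positive probability. ∎

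### G.2 Proof of Theorem 3

Let $q<0$. The limit model is then extreme, with
$$
m_h=\prod_{l<h}\operatorname{sgn}M_{ll},\qquad\bar m_h=\prod_{l>h}\operatorname{sgn}M_{ll}.
$$
Lemma 6 and SM E give convergence at all steps.

If all $M_{ll}$ are positive, the model is $\mathcal C_+$. If their product is negative, then $m_H=\bar m_0=-1$. In that case (14) gives $|\Psi|=\Psi(\mathcal C_-)+o(\eta^{H+1})$ when chain $+$ ends in $\{s^H=\tilde s^H\}$, and $\Psi=o(\eta^H)$ otherwise. By (16), both differ from $\Psi(\mathcal C_+)$. Both events for $M$ have positive probability, so $\Psi$ is not constant.

Let $0<q<1/2$. Then $\nu=0$, so (5) does not involve $M$, and SM E gives the convergence claims. As $\eta\to0$, we have $\chi\to1$, and all $\alpha_l/\eta$ and $\gamma_l/\eta$ tend to positive constants. So do all middle correlations. To leading order, middle layer $h$ maps the pair $(\mathbb Et^{h-1}X^{h-1},\,\mathbb E\tilde t^{h-1}X^{h-1})=(F,\tilde F)$ to $\eta(\bar m_h\tilde F,\,m_hF)$. Therefore
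$$
\Psi=\eta^H\varpi\,\mathbb E|u|\,\big(m_1\bar m_2m_3\cdots+\bar m_1m_2\bar m_3\cdots+o(1)\big)>0,
$$
where both products run over the middle layers. ∎

### G.3 Proof of Corollary 1

Adam's first update is $\eta\operatorname{sgn}D^{(0)}$. By SM D, its second update is asymptotically $\lambda\eta\operatorname{sgn}D^{(1)}$. Each later update is a bounded function of the past directions, continuous wherever $D^{(2)}\ne0$. Thus SM E applies.

The signs in (6) do not depend on $\lambda$. The test numbers of $\mathcal C_+$ and the difference $\Psi(\mathcal C_+)-\Psi(\mathcal C_-)$ are therefore analytic in $\lambda$. They are non-zero at $\lambda=1$, and hence outside a countable set. For every other $\lambda$, the arguments of SM F.2 and of part 1 of Theorem 2 apply unchanged. The map $\beta_1\mapsto\lambda$ is injective, which completes the proof. ∎
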